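# Doubly Dual Embedding with a Low-Dimensional Sampler Learns the Wrong Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly dual embedding of Dai et al. (2019) fits a kernel exponential family using a sampler and a critic that estimates the sampler's KL divergence. If the sampler lives on a submanifold, this divergence is infinite, yet the method still runs. We determine what it learns. After a divergent constant is subtracted, the critic's value converges, but not to the intrinsic KL divergence. For a Sobolev critic of order $s$ in codimension $c$ with $2s-c\le4$, the entropy is multiplied by $\beta=2s/(2s-c)$. The sampler then recovers the data density $\rho$, while the fitted model reports likelihoods proportional to $\rho^\beta$. For all smoother Sobolev critics, and for Gaussian critics on algebraic manifolds, the bias is nonlocal and vanishes for at most one density. The same laws govern exact penalized maximum likelihood on manifold data. A Lipschitz critic removes the bias.

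## 1 Introduction

Maximum likelihood estimation (MLE) in a kernel exponential family requires an intractable partition function. Dai et al. (2019) avoid it by dualizing twice. The first dual variable is a sampler $q$, given by a transport map. The second is a critic $\nu$, which evaluates $KL(q\|p_0)$ from samples alone. We call their estimator DDE.

The second dual lets DDE accept samplers that have no density. This happens whenever a smooth transport map has fewer inputs than outputs, which is the usual design for high-dimensional data. Then $KL(q\|p_0)=\infty$, and the approximation error in the consistency bound of Dai et al. is infinite. An arbitrarily small penalty on the critic makes the objective finite again. One would hope that the infinity is a harmless constant, so that DDE performs maximum likelihood on the sampler's manifold.

Existing results do not decide this. The penalized critic goes back to Nguyen et al. (2010). Its value was studied as the KALE divergence by Arbel et al. (2021) and Glaser et al. (2021), and as a Moreau envelope by Stein et al. (2024). Its limit under a vanishing penalty is the KL divergence, which here says only that it diverges.

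On the likelihood side, Loaiza-Ganem et al. (2022), extending Dai and Wipf (2019), construct densities whose likelihood on a manifold diverges while they converge to any prescribed smooth law on it. They do not identify the limit that a given estimator selects. Horvat and Pfister (2023) and Glaszner et al. (2026) recover the intrinsic density by other methods, which add noise to the data. To our knowledge, neither the finite part of the critic's value nor the on-manifold limit of penalized MLE has been computed.

In this paper we compute both. Section 3 gives the finite part for every Matérn kernel, in every dimension and codimension, and for the Gaussian kernel on algebraic manifolds. Section 4 shows that a Lipschitz critic has the correct finite part. Section 5 derives the limits of DDE and of exact MLE, and Section 6 gives examples.

## 2 Preliminaries

### 2.1 Exponential family and manifold

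Let $\Omega\subset\mathbb R^d$ be the closure of a bounded open set, and let $p_0$ be a continuous positive density on $\Omega$. Write
$$p_f=p_0e^{f-A(f)},\qquad A(f)=\log\int_\Omega e^fp_0 .$$
The natural parameter lies in the RKHS $\mathcal H$ of a continuous characteristic kernel $k$. The critic lies in an RKHS $\mathcal G$, which may equal $\mathcal H$. The dual norm $\|p-q\|_{\mathcal H^*}$ is the MMD, and it metrizes weak convergence on $\Omega$. The Matérn space of order $s>d/2$ is $H^s(\mathbb R^d)$, with $\|g\|^2=(2\pi)^{-d}\int(1+|\xi|^2)^s|\hat g|^2$.

Let $M$ be a compact smooth submanifold without boundary in the interior of $\Omega$. It has dimension $m\ge0$, codimension $c=d-m\ge1$, volume measure $dy$, normal spaces $N_y$ and distance function $d_M$. Let $\mathcal P(M)$ be the probability measures on $M$, and $\mathcal P_+$ those with a continuous positive density. For $q=\rho\,dy$, which we identify with $\rho$, put
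$$\mathrm{Ent}(q)=\int_M\rho\log\rho,\qquad K(q)=\int_M\rho\log\frac{\rho}{p_0}.$$
Both are $+\infty$ if $q$ has no density. We call $K$ the intrinsic KL divergence.

### 2.2 Doubly dual embedding

We use the Donsker–Varadhan formula (Dupuis and Ellis, 1997). For a finite measure $\mu$ and a probability $q$ on a Polish space,
$$\int\log\frac{dq}{d\mu}\,dq=\sup_\varphi\Big\{\mathbb E_q\varphi-\log\int e^\varphi d\mu\Big\}.\tag{1}$$
The supremum may run over bounded continuous or bounded measurable functions. The left side is $+\infty$ unless $q\ll\mu$.

Let $\hat P$ be the empirical measure of $n$ observations and $\mathcal Q$ a weakly compact class of samplers. With a free intercept $b$ and a critic penalty $\gamma>0$, the DDE problem is
$$\min_{q\in\mathcal Q}\max_{f,\nu,b}\ \mathbb E_{\hat P}f-\mathbb E_qf-\frac\eta2\|f\|_{\mathcal H}^2+\mathbb E_q(\nu+b)-\mathbb E_{p_0}e^{\nu+b}-\frac\gamma2\|\nu\|_{\mathcal G}^2 .$$
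The objective of Dai et al. corresponds to $\gamma=0$, and we study $\gamma\to0$. Up to a constant, maximizing over $(\nu,b)$ gives
$$D_\gamma(q)=\max_{\nu\in\mathcal G}\Big\{\mathbb E_q\nu-A(\nu)-\frac\gamma2\|\nu\|_{\mathcal G}^2\Big\}=\min_p\Big\{KL(p\|p_0)+\frac{\|p-q\|^2_{\mathcal G^*}}{2\gamma}\Big\}.\tag{2}$$
Here "$\le$" follows from (1), and the first-order condition for $\nu$ gives equality at $p=p_\nu$. The functional $D_\gamma$ is nonnegative, convex and lower semicontinuous. The estimator is
$$\tilde q\in\arg\min_{q\in\mathcal Q}\Big\{D_\gamma(q)+\frac{\|\hat P-q\|_{\mathcal H^*}^2}{2\eta}\Big\},\qquad\tilde f=\frac1\eta\int k(x,\cdot)\,d(\hat P-\tilde q)(x).\tag{3}$$

## 3 A Finite-Part Formulation of the Second Dual

Additive constants do not affect (3), which suggests the following definition.

**Definition 1.** The family $D_\gamma$ has *finite part $R$ at scale $\sigma=\sigma(\gamma)$* if $R:\mathcal P(M)\to(-\infty,\infty]$ is bounded below and, with $a_\gamma=c\log(1/\sigma)$ and $\gamma\to0$:

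- **(L)** $\liminf\,(D_\gamma(q_\gamma)-a_\gamma)\ge R(q)$ whenever $q_\gamma\to q$ weakly in $\mathcal P(M)$;
- **(U)** $D_\gamma(\rho)-a_\gamma\to R(\rho)<\infty$ for every $\rho\in\mathcal P_+$.

By compactness, (L) implies that $D_\gamma\ge a_\gamma-C$ on $\mathcal P(M)$ for small $\gamma$.

### 3.1 Rough critics

For $\mathcal G=H^s$, put $\alpha=2s-c>0$.

**Theorem 2 (Tempered entropy).** *Let $\mathcal G=H^s$ with $\alpha\le4$. Define $\sigma\to0$ by $\sigma^\alpha=\gamma$ if $\alpha<4$, and by $\sigma^4\log(1/\sigma)=\gamma$ if $\alpha=4$. Then $D_\gamma$ has finite part*
$$R=K+\frac c\alpha\,\mathrm{Ent}+\kappa,$$
*where the real constant $\kappa$ depends only on $s$ and $c$.*

The proof is in Appendix A.2. The entropy is counted $\beta=1+c/\alpha$ times, whatever the curvature of $M$ or the base density.

Heuristically, the measure $p$ in (2) spreads the mass $\rho(y)$ over a normal width $\ell$. This costs about $-c\rho\log\ell+\rho^2\ell^\alpha/\gamma$, so $\ell\propto\rho^{-1/\alpha}$. The layer is thinner where the data are denser, and its height $\rho/\ell^c$ is proportional to $\rho^\beta$.

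**Remark (connection to electrostatics):** For $d=s=1$, problem (2) is a variant of the Poisson–Boltzmann problem for a charged wall. That the layer width is then inversely proportional to the charge is the classical law of Gouy (1910) and Chapman (1913).

### 3.2 Smooth critics

We call the critic *smooth* in either of two cases:

- $\mathcal G=H^s$ with $\alpha>4$;
- $\mathcal G$ is a Gaussian RKHS, and $M$ is the common zero set in $\Omega$ of finitely many polynomials $P_j$ whose gradients span $N_y$ at each $y\in M$.

Let $\mathcal C$ be the closed convex cone of those $g\in\mathcal G$ that equal $\min_\Omega g$ everywhere on $M$. Let $H_g(y)$ be the Hessian of $g$ along $N_y$, which exists for almost every $y$. For $\rho$ of finite entropy, define
$$\Psi(\rho)=\sup_{g\in\mathcal C}F_\rho(g),\qquad F_\rho(g)=\frac12\int_M\rho\log\det H_g-\frac12\|g\|_{\mathcal G}^2 .$$

**Theorem 3 (Nonlocal bias).** *Suppose the critic is smooth.*

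*(i) At scale $\sigma=\gamma^{1/4}$, the finite part is $R=K+\Psi-\frac c2\log2\pi$, with $R=\infty$ where $K=\infty$.*

*(ii) For $\rho\in\mathcal P_+$, the maximizer $g_\rho$ exists and is unique, and $b_\rho:=\frac12\log\det H_{g_\rho}$ is integrable. For continuous $\chi$ with $\int_M\chi=0$,*
$$\tfrac{d}{dt}\Psi(\rho+t\chi)\big|_{t=0}=\int_M\chi\, b_\rho .$$

*(iii) For distinct $\rho,\rho'\in\mathcal P_+$, we have $\int_M(\rho-\rho')(b_\rho-b_{\rho'})>0$. In particular, $b_\rho$ is constant for at most one $\rho\in\mathcal P_+$.*

The proof is in Appendix A.3.

**Remark (norm constraints):** If the penalty is replaced by $\|\nu\|_{\mathcal G}\le B$, the critic's value is $\inf_\gamma(D_\gamma+\gamma B^2/2)$ by Lagrange duality. Outside the case $\alpha=4$ we have $a_\gamma=a\log(1/\gamma)$ with $a>0$. Substituting $\gamma=t/B^2$, the value becomes
$$a\log B^2+\inf_t\{D_\gamma-a_\gamma+t/2-a\log t\}.$$
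The bound $D_\gamma\ge a_\gamma-C$ confines $t$ to a compact subset of $(0,\infty)$ whenever this infimum stays bounded. So as $B\to\infty$ the finite part is the same, up to a constant.

## 4 A Corrected Estimator

The bias arises because a Hilbert norm makes the cost of spreading mass quadratic in $\rho$. A Lipschitz constraint makes it linear. Following Dupuis and Mao (2022) and Birrell et al. (2022), one may replace (2) by
$$D_\gamma(q)=\sup\{\mathbb E_q\nu-A(\nu):\ \nu:\mathbb R^d\to\mathbb R,\ \mathrm{Lip}(\nu)\le1/\gamma\}.$$

**Proposition 4 (Lipschitz critic).** *At scale $\sigma=\gamma$, this family has finite part $K-\log\int_{\mathbb R^c}e^{-|z|}dz$.*

The proof is in Appendix A.4. To treat all critics together, we set $b_\rho=\frac c\alpha\log\rho$ for the rough critics of Theorem 2. For the Lipschitz critic we set $b_\rho=0$ and $\beta=1$.

## 5 Theoretical Analysis

### 5.1 Statistical Limit

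First suppose that the sampler can produce every distribution on the data manifold. We evaluate a fitted model through differences of its average log-likelihood under two test densities on $M$. Normalizing constants cancel in these differences.

**Theorem 5.** *Let the data be i.i.d. from $\rho\in\mathcal P_+$, and let $\eta\to0$ with $n\eta\to\infty$. Let $\chi$ be continuous with $\int_M\chi=0$. The following limits hold in probability.*

*(i) Take $\mathcal Q=\mathcal P(M)$ and a rough, smooth or Lipschitz critic, and let $\gamma\to0$ at any rate. Then $\tilde q\to\rho$ weakly, and*
$$\int_M\chi\log p_{\tilde f}\ \longrightarrow\ \int_M\chi\,(\log\rho+b_\rho).\tag{4}$$

*(ii) For rough or smooth $\mathcal G$, let $\hat f$ be the exact penalized MLE, maximizing $\mathbb E_{\hat P}f-A(f)-\frac\eta2\|f\|^2_{\mathcal G}$. Then $p_{\hat f}\to\rho$ weakly, and (4) holds for $\hat f$.*

The proof is in Appendix A.5. A rough kernel thus reports $\beta\log\rho$ in place of $\log\rho$, and a smooth kernel reports correct likelihoods for at most one density. The samples converge to the data distribution in both cases, so a check on samples will not reveal the error. DDE with a Lipschitz critic is consistent for every $\rho\in\mathcal P_+$.

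### 5.2 Samplers with Learned Support

The power law persists when the sampler chooses its own manifold, and it already holds at finite $n$. Let $\mathcal T$ be a $C^\infty$-compact set of diffeomorphisms of $\mathbb R^d$ that equal the identity outside $\Omega$. Take $\mathcal Q=\bigcup_{T\in\mathcal T}\mathcal P(T(M))$.

**Theorem 6.** *Use a rough or Lipschitz critic, and fix $\eta>0$ and arbitrary data in $\Omega$. Every limit point $(q,f)$ of $(\tilde q,\tilde f)$ as $\gamma\to0$ has $q=\rho^*dy$ on some $M'=T(M)$, with*
$$p_f|_{M'}\ \propto\ (\rho^*)^{\beta}.$$
*Moreover, $f=\beta h$, where $h$ is the intrinsic penalized MLE*
$$h=\arg\max_{h\in\mathcal H}\Big\{\mathbb E_{\hat P}h-\log\int_{M'}p_0^{1/\beta}e^h-\frac{\beta\eta}2\|h\|^2_{\mathcal H}\Big\}.$$
*If $\mathcal T$ contains the identity and $\rho\in\mathcal P_+$, then $\|q-\rho\|_{\mathcal H^*}\le2\|\hat P-\rho\|_{\mathcal H^*}+C\sqrt\eta$, with $C$ independent of $\eta$ and the data.*

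The proof is in Appendix A.6. For rough critics this gives a second correction: use $p_f^{1/\beta}$, normalized on the learned manifold.

## 6 Examples

**Two atoms.** Take $0.3\,\delta_{-1}+0.7\,\delta_1$, the opening example of Loaiza-Ganem et al. (2022), and the Laplace kernel. Then $\beta=2$. The masses that the penalized MLE places near the two atoms have limiting ratio $7/3$. The likelihoods it assigns to them have limiting ratio $49/9$.

**Laplace kernel.** In general this kernel has $2s=d+1$, so $\alpha=m+1$. For $m\le3$ we obtain $\beta=(d+1)/(m+1)$. On a surface in $\mathbb R^{128}$, log-likelihood differences are inflated by a factor of $43$.

**Gaussian kernel on a sphere.** Let $\Omega$ be a concentric ball. By uniqueness and symmetry, the uniform density $\bar\rho$ has constant bias. Theorem 3(iii) then gives $\int(\rho-\bar\rho)b_\rho>0$ for every other $\rho\in\mathcal P_+$. The model always overstates the log-likelihood advantage of data points over uniform points.

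## 7 Conclusion

With a low-dimensional sampler, a kernel critic changes the entropy that DDE optimizes, and the change survives as the penalty vanishes. It is a change of temperature for rough kernels and a nonlocal term for smooth ones.

Our results concern exact optimizers. We do not treat neural or early-stopped critics, or Gaussian critics on non-algebraic manifolds. The synthetic experiments of Dai et al. use more latent than ambient dimensions and lie outside the regime studied here.

## Appendix A. Proof Details

The proofs follow the blow-up and recovery scheme of $\Gamma$-convergence (Braides, 2002). The determinant in Theorem 3 arises as in Laplace's method on a manifold of minima (Hwang, 1980). Throughout, $\sigma$ is small and $L=\log(1/\sigma)$.

### A.1 Thin layers

Fix $r_0\in(0,1)$ such that $(y,z)\mapsto y+z$ maps the part $|z|<2r_0$ of the normal bundle $NM$ diffeomorphically into $\Omega$. Its Jacobian $J$ is smooth, with $J(y,0)=1$. Radial functions on $\mathbb R^c$ (even functions if $c=1$) are regarded as functions on each $N_y$. Write $S(w)=\int w\log w$ and $\omega=(2\pi)^{-c}|\mathbb S^{c-1}|$.

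Let $\rho\in\mathcal P_+$, and let $w_y$ be probability densities on $N_y$ with uniformly bounded values and supports. Let $p^\sigma$ be the law of $y+\sigma z$ under $\rho(y)w_y(z)$. Its density is $\sigma^{-c}\rho(y)w_y(z)/J(y,\sigma z)$, so
$$KL(p^\sigma\|p_0)=cL+K(\rho)+\int\rho\,S(w_y)\,dy+o(1).\tag{5}$$
Truncating and rescaling a Gaussian gives a bounded, compactly supported radial density $w^\epsilon$ with identity covariance and $S(w^\epsilon)\le-\frac c2\log(2\pi e)+\epsilon$.

For smooth $h$ on $M$ and smooth radial $U$ supported in the unit ball,
$$\|h(y)U(z/r)\|_{H^t}\le Cr^{c/2-t}\qquad(t\ge0,\ r\le r_0).\tag{6}$$
This follows from the chain rule for integer $t$ and by interpolation otherwise. Fix a smooth cutoff $0\le\zeta\le1$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

Let $G_t$ be the kernel of $e^{t\Delta}$, on $\mathbb R^d$ or $N_y$ according to context. Put $B_t(\mu,\mu')=\iint G_t(x-x')\,d\mu\,d\mu'$ and $B_t(\mu)=B_t(\mu,\mu)=\|G_{t/2}*\mu\|_2^2$. The Gamma integral for $(1+|\xi|^2)^{-s}$ gives
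$$\|\mu\|_{H^{-s}}^2=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-t}B_t(\mu)\,dt.\tag{7}$$

**Lemma 7.** *Let $\mu_y,\mu_y'$ be weakly continuous families of signed measures on $N_y$, with uniformly bounded variations and supports. Let $\mu^\sigma$ be the image of $dy\,\mu_y(dz)$ under $(y,z)\mapsto y+\sigma z$, and define $\mu'^\sigma$ likewise.*

*(a) For $\tau>0$, $\sigma^cB_{\sigma^2\tau}(\mu^\sigma,\mu'^\sigma)\to\int_MB_\tau(\mu_y,\mu_y')\,dy$. The limit is unchanged if the measures are multiplied by functions of the form $1+O(\sigma)$.*

*(b) If each $\mu_y$ is even with mass zero, then $B_t(\mu^\sigma)\le Ct^{-c/2}\min(1,\sigma^4/t^2)$ for all $t>0$.*

*(c) If also $\int zz^\top d\mu_y=a(y)\,\mathrm{Id}_{N_y}$, then as $t\to0$ and $\sigma^2/t\to0$,*
$$t^{2+c/2}\sigma^{-4}B_t(\mu^\sigma)\to\frac\omega8\,\Gamma(2+c/2)\int_Ma^2 .$$

*Proof.* (a) The left side equals
$$\int_Mdy\int_M\sigma^{-m}dy'\iint G_\tau\Big(\frac{y-y'}\sigma+z-z'\Big)\mu_y(dz)\,\mu'_{y'}(dz').$$
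Pairs at a fixed positive distance contribute $o(1)$. For the others, put $y'=\exp_y(\sigma v)$, so that $(y'-y)/\sigma\to v$. Gaussian decay permits dominated convergence. Integrating the heat kernel of $\mathbb R^d$ over $v\in T_yM$ leaves the heat kernel of $N_y$.

(b) Both $dy$ and $|\mu^\sigma|$ give mass at most $Cr^m$ to balls of radius $r$, because the projection onto $M$ is Lipschitz near $M$. Hence $G_t*|\mu^\sigma|\le Ct^{-c/2}$, which is the first bound.

For $t\ge\sigma^2$, note that $\mu_y$ annihilates affine functions. Taylor's formula in $z$ and in $z'$ gives
$$\Big|\iint G_t(y-y'+\sigma z-\sigma z')\,\mu_y(dz)\mu_{y'}(dz')\Big|\le C\sigma^4t^{-2-d/2}e^{-|y-y'|^2/16t}.$$
Integrating over $y,y'$ gives the second bound.

(c) One further order of expansion shows that this inner integral equals $\frac{\sigma^4}4a(y)a(y')\Delta_{N_y}\Delta_{N_{y'}}G_t(y-y')$, with error at most $C\sigma/\sqrt t$ times the last bound. Now argue as in (a) at scale $\sqrt t$. On $\mathbb R^c$ we have $\Delta^2G_1(0)=\omega\Gamma(2+c/2)/2$, which gives the constant. ∎

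The case $\alpha=4$ needs a test function that involves all scales between $\sigma$ and $r_0$.

**Lemma 8.** *Let $s=2+c/2$ and $h\in C^\infty(M)$. Put*
$$u_r(y+z)=h(y)|z|^2\zeta(|z|/r),\qquad\psi_\sigma=\frac1L\int_\sigma^{r_0}u_r\,\frac{dr}r .$$
*Then $L\|\psi_\sigma\|^2_{H^s}\to\frac{4c^2}\omega\int_Mh^2$.*

*Proof.* Let $U(z)=|z|^2\zeta(|z|)$. By (6), $\|u_r\|_{H^t}\le Cr^{s-t}$. Hence $\|\psi_\sigma\|_{H^{s-1}}=O(1/L)$, and we may replace $H^s$ by the homogeneous norm $\dot H^s$. Pairing the orders $s-1$ and $s+1$ gives
$$|\langle u_r,u_{\lambda r}\rangle_{\dot H^s}|\le C\min(\lambda,1/\lambda).$$

For an integer $N>s$,
$$\langle u,u'\rangle_{\dot H^s}=C_{N,s}\int_0^\infty t^{-s-1}\langle u,(1-e^{t\Delta})^Nu'\rangle_{L^2}\,dt,$$
with a constant independent of the dimension. Fix $\lambda$, take $u=u_r$ and $u'=u_{\lambda r}$, and put $t=r^2\tau$. By (6), the new integrand is at most $C\tau^{-s-1}\min(1,\tau^N)$. Expand the $N$th power. Apply Lemma 7(a) at scale $r$ to each heat term, and change variables in the identity term. This yields
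$$\langle u_r,u_{\lambda r}\rangle_{\dot H^s}\to\Theta(\lambda)\int_Mh^2\quad(r\to0),\qquad\Theta(\lambda)=\langle U,\lambda^2U(\cdot/\lambda)\rangle_{\dot H^s(\mathbb R^c)} .$$

Write $L\|\psi_\sigma\|^2_{\dot H^s}$ as a double integral over $\lambda$ and $r=\sigma^a$, $0<a<1$. By dominated convergence it tends to $\int h^2\cdot\int\Theta\,d\lambda/\lambda$. Finally, in polar Fourier coordinates,
$$\int_0^\infty\Theta(\lambda)\frac{d\lambda}\lambda=\omega\Big(\int_0^\infty x^{c+1}\hat U(x)\,dx\Big)^2=\frac{(\Delta U(0))^2}\omega=\frac{4c^2}\omega.\qquad∎$$

### A.2 Proof of Theorem 2

**Step 1: the problem on one normal space.** For a density $w$ on $\mathbb R^c$ with $\int w\log(1+|z|)<\infty$, define
$$I(w)=\frac1{\Gamma(s)}\int_0^\infty\tau^{s-1}B_\tau(w-\delta_0)\,d\tau=(2\pi)^{-c}\int\frac{|\hat w-1|^2}{|\xi|^{2s}}\,d\xi\qquad(\alpha<4),$$
$$I(w)=\frac\omega4v(w)^2,\quad v(w)=\frac1c\int|z|^2w\qquad(\alpha=4).$$
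Let $\kappa=\inf_w\{S(w)+\frac12I(w)\}<\infty$. Dilating $w$ by $\ell$ lowers $S$ by $c\log\ell$ and multiplies $I$ by $\ell^\alpha$. Therefore
$$\inf_w\Big\{S(w)+\frac a2I(w)\Big\}=\kappa+\frac c\alpha\log a\qquad(a>0).\tag{8}$$

The infimum may be restricted to bounded, compactly supported radial $w$. For $\alpha=4$, Gaussians minimize $S$ at a given second moment, so dilates of $w^\epsilon$ suffice.

For $\alpha<4$, averaging over $O(c)$ increases neither $S$ nor $I$, by convexity. Given a radial $w$, condition it on $E_j=\{|z|\le j,\ w\le j\}$ to obtain $w_j$. Then $S(w_j)\to S(w)$. Since $1-\hat w(\xi)=\int(1-\cos\xi\cdot z)\,w$ has a nonnegative integrand, $I(w_j)\le I(w)/w(E_j)^2$.

**Step 2: upper bound.** Take such a $w$ and $\rho\in\mathcal P_+$. Let $w_y$ be the dilate of $w$ by $\rho(y)^{-1/\alpha}$. Then $p^\sigma-\rho=\mu^\sigma$ for $\mu_y=\rho(y)(w_y-\delta_0)$. We claim that
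$$\gamma^{-1}\|\mu^\sigma\|^2_{H^{-s}}\to\int\rho^2I(w_y)\,dy=I(w).$$

For $\alpha<4$, formula (7) reads, for any $\mu$,
$$\gamma^{-1}\|\mu\|_{H^{-s}}^2=\frac1{\Gamma(s)}\int_0^\infty\tau^{s-1}e^{-\sigma^2\tau}\sigma^cB_{\sigma^2\tau}(\mu)\,d\tau.\tag{9}$$
Lemma 7(b) dominates the integrand by the integrable function $C\tau^{\alpha/2-1}\min(1,\tau^{-2})$, and Lemma 7(a) gives the limit.

For $\alpha=4$, fix a large $T$. By Lemma 7(b), the ranges $t<T\sigma^2$ and $t>1/T$ contribute $O_T(\sigma^4)=o(\gamma)$ to (7). On the remaining range $\int dt/t\sim2L$. Lemma 7(c) gives the claim on letting $T\to\infty$.

By (2) and (5),
$$\limsup\,(D_\gamma(\rho)-cL)\le K(\rho)+\frac c\alpha\mathrm{Ent}(\rho)+S(w)+\frac12I(w).$$
Taking the infimum over $w$ gives the upper bound in (U).

**Step 3: tightness.** Let $q_\gamma\in\mathcal P(M)$ be arbitrary. Let $p_\gamma$ attain the minimum in (2), and put $e_\gamma=\gamma^{-1/2}\|p_\gamma-q_\gamma\|_{H^{-s}}$. We claim that for some $\theta>0$,
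$$p_\gamma(d_M\ge\sigma u)\le Ce_\gamma u^{-\theta}\qquad(u\ge1).\tag{10}$$
Testing $q_\gamma-p_\gamma$ against $\zeta(d_M/r)$ and using (6) gives
$$p_\gamma(d_M\ge r)\le Ce_\gamma\sqrt\gamma\,r^{-\alpha/2}$$
for $r\le r_0$. As $\Omega$ is bounded, this extends to all $r$. It proves (10) when $\alpha<4$.

When $\alpha=4$, the same bound is at most $Ce_\gamma\sigma/r$ for $r\ge\sqrt\sigma$. For smaller distances use $\psi_\sigma$ with $h=1$. It is nonnegative, vanishes on $M$, and is at least $d_M^2/3$ where $d_M\le\sqrt\sigma$. Lemma 8 gives $\mathbb E_{p_\gamma}\psi_\sigma\le Ce_\gamma\sigma^2$. Markov's inequality now yields (10) with $\theta=1$.

Let $V(z)=(c+1)\log(1+|z|)$ and $\varphi\in C_b(NM)$. Apply (1) to the function $\varphi(y,z/\sigma)-V(d_M/\sigma)$, with the first term set to zero where $d_M\ge r_0$. Changing variables in the partition function gives
$$KL(p_\gamma\|p_0)-cL\ge\mathbb E_{p_\gamma}\big[\varphi(y,z/\sigma)-V(d_M/\sigma)\big]-\log\iint e^{\varphi-V}p_0(y)\,dy\,dz+o(1).\tag{11}$$
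Taking $\varphi=0$ and using (10),
$$D_\gamma(q_\gamma)-cL\ge\tfrac12e_\gamma^2-Ce_\gamma-C.\tag{12}$$
Together with Step 2, this shows that $\kappa>-\infty$.

**Step 4: lower bound for the entropy.** To prove (L), let $q_\gamma\to q$. We may pass to a subsequence realizing the lower limit and assume that this limit is finite. By (12), $e_\gamma$ is bounded.

Restrict $p_\gamma$ to $d_M<r_0$ and push it forward by $y+z\mapsto(y,z/\sigma)$. By (10), a subsequence of these measures converges to a probability $\Pi$ on $NM$, and $V(d_M/\sigma)$ is uniformly integrable under $p_\gamma$. The $y$-marginal of $\Pi$ is $q$, since $\|p_\gamma-q_\gamma\|_{H^{-s}}\to0$.

The expectation in (11) tends to $\mathbb E_\Pi(\varphi-V)$. Take the supremum over $\varphi$ using (1). We find that $\Pi$ has a density $\rho(y)w_y(z)$, with $q=\rho\,dy$, and
$$\liminf\,(KL(p_\gamma\|p_0)-cL)\ge K(\rho)+\int\rho\,S(w_y)\,dy.\tag{13}$$

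**Step 5: lower bound for the MMD.** We show that
$$\liminf e_\gamma^2\ge\int\rho^2I(w_y)\,dy.\tag{14}$$

Suppose $\alpha<4$. Fix $\tau>0$ and $\varphi\in C_c(NM)$, and put $\varphi_\sigma(y+z)=\varphi(y,z/\sigma)$. Completing the square in $L^2$,
$$\sigma^cB_{\sigma^2\tau}(p_\gamma-q_\gamma)\ge2\int G_{\sigma^2\tau/2}*\varphi_\sigma\,d(p_\gamma-q_\gamma)-\sigma^{-c}\|\varphi_\sigma\|_2^2 .$$
For bounded $x$, the point $y+\sigma x$ has tubular coordinates $(y+O(\sigma),\ \sigma x^\perp+O(\sigma^2))$. Hence $(G_{\sigma^2\tau/2}*\varphi_\sigma)(y+\sigma z)$ converges to $(G_{\tau/2}*\varphi(y,\cdot))(z)$, boundedly and locally uniformly. The right side therefore tends to
$$2\iint\varphi\,\rho\;G_{\tau/2}*(w_y-\delta_0)-\iint\varphi^2 .$$
Its supremum over $\varphi$ is $\int\rho^2B_\tau(w_y-\delta_0)\,dy$. Fatou's lemma in (9) gives (14).

Suppose $\alpha=4$, and take a smooth $h\ge0$ in Lemma 8. Then
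$$e_\gamma^2\ge2\sigma^{-2}\mathbb E_{p_\gamma}\psi_\sigma-L\|\psi_\sigma\|_{H^s}^2 .$$
The nonnegative functions $\sigma^{-2}\psi_\sigma(y+\sigma z)$ converge locally uniformly to $h(y)|z|^2$. So
$$\liminf e_\gamma^2\ge2c\int h\rho\,v(w_y)-\frac{4c^2}\omega\int h^2 .$$
The supremum over $h$ gives (14).

Add (13) to half of (14), and apply (8) with $a=\rho(y)$. This proves (L). With Step 2, it also proves (U). ∎

### A.3 Proof of Theorem 3

Smooth critics have the following three properties.

- **(S1)** For some $\theta\in(0,1)$, $\int_M\|g(y+\cdot)\|^2_{C^{2,\theta}}\,dy\le C\|g\|^2_{\mathcal G}$, where the Hölder norm is taken on the ball of radius $r_0$ in $N_y$.
- **(S2)** Some smooth $g_0\in\mathcal G$ vanishes on $M$ and satisfies $g_0\ge d_M^2$ on $\Omega$.
- **(S3)** The restriction map $\mathcal G\to C(\Omega)$ is compact and has dense range.

For $H^s$, (S1) follows in tubular charts from $H^s(\mathbb R^d)\subset L^2(\mathbb R^m;H^s(\mathbb R^c))$ and $s>2+c/2$. For (S2), take a multiple of a smooth compactly supported function that equals $d_M^2$ near $M$ and is positive on $\Omega\setminus M$.

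The Gaussian RKHS embeds continuously in $C^3$. It contains every polynomial multiple of its kernel section at $0$, so we may take $g_0$ to be that section times $C\sum P_j^2$. Property (S3) is standard in both cases.

For $g\in\mathcal C$ and almost every $y$, the normal gradient vanishes and $H_g\succeq0$. If $\rho$ has finite entropy, then $\rho\log^+\det H_g$ is integrable, by (S1) and the inequality $\rho a\le\rho\log\rho+e^a$ with $a=\log(1+|H_g|)$. Also $\Psi(\rho)\ge F_\rho(g_0)\ge-C$.

**Part (i), lower bound.** Take $g\in\mathcal C$, $h\in\mathcal G$ and $g^\epsilon=g+\epsilon g_0$. Use $\nu=h-g^\epsilon/\sigma^2$ in (2). The penalty tends to $\frac12\|g^\epsilon\|^2$, and the constant $\min_\Omega g$ cancels between $\mathbb E_{q_\gamma}\nu$ and $A(\nu)$. By Taylor's formula and dominated convergence, with majorant $Ce^{-\epsilon|z|^2}$,
$$\sigma^{-c}\int_\Omega e^{h-(g^\epsilon-\min g)/\sigma^2}p_0\to\int_Me^hp_0\det(H_{g^\epsilon}/2\pi)^{-1/2}\,dy .$$
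Take the supremum over $h$, using (S3) and (1). This gives
$$\liminf\,(D_\gamma(q_\gamma)-cL)\ge K(q)+F_\rho(g^\epsilon)-\frac c2\log2\pi .$$
The bound is infinite if $K(q)=\infty$, because $H_{g^\epsilon}\succeq2\epsilon\,\mathrm{Id}$. Otherwise use $H_{g^\epsilon}\succeq H_g$, let $\epsilon\to0$, and take the supremum over $g$. This proves (L).

**Part (i), upper bound.** Fix $\rho\in\mathcal P_+$. Let $\Sigma(y)$ be a measurable field of positive forms on $N_y$, with eigenvalues bounded away from $0$ and $\infty$. Put
$$T_\Sigma(g)=\frac12\int\rho\,\big[\mathrm{tr}(\Sigma H_g)-\log\det\Sigma-c\big].$$
This is a continuous affine function of $g$, and on $\mathcal C$,
$$\inf_\Sigma T_\Sigma(g)=\frac12\int\rho\log\det H_g.\tag{15}$$
Indeed, "$\ge$" holds pointwise. For the converse, let $\Sigma^{-1}$ be $H_g$ with its eigenvalues clipped to $[1/j,j]$, and use monotone convergence.

Let $\nu_\gamma$ attain the maximum in (2) for $q=\rho$, and put $g_\gamma=-\sigma^2\nu_\gamma$. Define $p^\sigma$ by taking $w_y$ to be the image of $w^\epsilon$ under $\Sigma(y)^{1/2}$. By (1),
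$$D_\gamma(\rho)\le KL(p^\sigma\|p_0)+\sigma^{-2}\big(\mathbb E_{p^\sigma}g_\gamma-\mathbb E_\rho g_\gamma\big)-\tfrac12\|g_\gamma\|^2 .$$
Using (5), Taylor's formula and (S1), we get
$$D_\gamma(\rho)-cL\le K(\rho)-\tfrac c2\log2\pi+\epsilon+T_\Sigma(g_\gamma)-\tfrac12\|g_\gamma\|^2+o(1)(1+\|g_\gamma\|).\tag{16}$$
The left side is bounded below by (L), so $g_\gamma$ is bounded. Along a subsequence realizing the upper limit, $g_\gamma\to g$ weakly in $\mathcal G$ and uniformly on $\Omega$.

Since $D_\gamma\ge0$, we have $\mathbb E_\rho g_\gamma\le-\sigma^2A(-g_\gamma/\sigma^2)$. The right side tends to $\min_\Omega g$. As $\rho>0$, it follows that $g\in\mathcal C$. Pass to the limit in (16), then take the infimum over $\Sigma$ and $\epsilon$ using (15). This proves (U).

**Part (ii).** By (15), $F_\rho$ is weakly upper semicontinuous, coercive and $1$-strongly concave on $\mathcal C$. So it has a unique maximizer $g_\rho$, and
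$$F_\rho(g)\le\Psi(\rho)-\tfrac12\|g-g_\rho\|^2\qquad(g\in\mathcal C).\tag{17}$$
Optimizing over multiples of $g_\rho$ gives $\|g_\rho\|^2=c/2$.

Choose $t_0>0$ with $\rho_t=\rho+t\chi>0$ for $|t|\le t_0$, and write $b_t=b_{\rho_t}$. The positive parts of $b_t$ are bounded in $L^1$ by (S1), and $\int\rho_tb_t\ge-C$. Hence $b_t$ is bounded in $L^1$. Comparing maximizers gives
$$t\int\chi b_0\le\Psi(\rho_t)-\Psi(\rho)\le t\int\chi b_t .$$
It follows that $F_\rho(g_{\rho_t})=\Psi(\rho)+O(t)$. Thus $g_{\rho_t}\to g_\rho$ by (17), and $\int\rho b_t\to\int\rho b_0$.

Applying (15) to the densities $\rho\pm t_0\chi$ gives
$$\limsup_{t\to0}\int(\rho\pm t_0\chi)b_t\le\int(\rho\pm t_0\chi)b_0 .$$
Therefore $\int\chi b_t\to\int\chi b_0$, and the derivative formula follows.

**Part (iii).** Adding (17) for $\rho$ and for $\rho'$ gives
$$\int(\rho-\rho')(b_\rho-b_{\rho'})\ge\|g_\rho-g_{\rho'}\|^2 .$$
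It remains to show that $g_\rho=g_{\rho'}=:g$ forces $\rho=\rho'$.

For $H^s$, take $\varphi\in C_c^\infty(\mathbb R^d)$ and $u=\varphi\cdot(g-\min_\Omega g)$. For small $|t|$ we have $g+tu\in\mathcal C$ and $H_{g+tu}=(1+t\varphi)H_g$. Stationarity gives $\frac c2\int\rho\varphi=\langle g,u\rangle=\frac c2\int\rho'\varphi$, so $\rho=\rho'$.

For the Gaussian kernel, define
$$\Lambda_\rho(u)=\langle g,u\rangle-\frac12\int\rho\,\mathrm{tr}(H_g^{-1}H_u).$$
One-sided differentiation with monotone convergence shows that $\Lambda_\rho\ge0$ on $\mathcal C$. Taking $u=g_0$ shows that $H_g^{-1}$ is integrable. So $\Lambda_\rho$ is a linear functional on all of $\mathcal G$, and $\Lambda_\rho(g)=0$.

Fix $y_0$ with $H_g(y_0)\succ0$; almost every point qualifies. On a neighbourhood of $y_0$ we have $g_0\le C(g-\min_\Omega g)$. Let $\varphi$ be continuous and supported there, and let $Q$ be a polynomial with $|Q-\varphi|\le\epsilon$ on $\Omega$. For large $C'$, both functions $C'g+\epsilon g_0\pm Qg_0$ lie in $\mathcal C$. Hence $|\Lambda_\rho(Qg_0)|\le\epsilon\Lambda_\rho(g_0)$, and likewise for $\rho'$. Subtracting and letting $\epsilon\to0$ gives
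$$\int(\rho-\rho')\,\varphi\,\mathrm{tr}(H_g^{-1}H_{g_0})=0 .$$
The trace is positive, so $\rho=\rho'$ near $y_0$, and therefore everywhere. ∎

### A.4 Proof of Proposition 4

Let $Z=\int_{\mathbb R^c}e^{-|z|}dz$. For (L), take $h\in C_c^\infty(\mathbb R^d)$ and $\nu=h-(1/\gamma-\mathrm{Lip}\,h)\,d_M$. Then $\mathbb E_{q_\gamma}\nu\to\mathbb E_qh$ and $\gamma^{-c}e^{A(\nu)}\to Z\int_Me^hp_0$. Take the supremum over $h$ using (1).

For (U), let $w_y=w$ be the density $e^{-|z|}/Z$ conditioned on a ball. By (1), every admissible $\nu$ satisfies
$$\mathbb E_\rho\nu-A(\nu)\le KL(p^\sigma\|p_0)+\int|z|\,w .$$
Apply (5), and note that $S(w)+\int|z|\,w\to-\log Z$ as the ball grows. ∎

### A.5 Proof of Theorem 5

Let $\varepsilon_n=\|\hat P-\rho\|$, in the dual norm of $\mathcal H$ for (i) and of $\mathcal G$ for (ii). Then $\mathbb E\varepsilon_n^2=O(1/n)$. By the subsequence criterion for convergence in probability, we may assume that $\varepsilon_n^2/\eta\to0$ almost surely. Fix a small $t$ with $\rho+t\chi\in\mathcal P_+$.

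**(i)** Compare $\tilde q$ with $\rho$ in (3). By (U) and the bound $D_\gamma\ge a_\gamma-C$, we get $\|\hat P-\tilde q\|_{\mathcal H^*}^2=O(\eta)$. Hence $\tilde q\to\rho$.

Problem (3) is convex here, and its optimality condition gives
$$D_\gamma(\rho+t\chi)-D_\gamma(\tilde q)\ge t\int\chi\tilde f+\int\tilde f\,d(\rho-\tilde q).$$
The last integral is at least $\eta\|\tilde f\|^2-\varepsilon_n\|\tilde f\|\ge-\varepsilon_n^2/4\eta$. So (L) and (U) yield
$$\limsup\ t\int\chi\tilde f\le R(\rho+t\chi)-R(\rho).\tag{18}$$
Divide by $t$ and let $t\to0$ from each side. For each of the three critics, this shows that $\int\chi\tilde f\to\int\chi(\log\rho-\log p_0+b_\rho)$, which is (4).

**(ii)** The optimal value of the MLE problem is $D_\eta(\hat P)$. For $\epsilon\in(0,\frac12]$ and all $f\in\mathcal G$,
$$|\mathbb E_{\hat P}f-\mathbb E_\rho f|\le\frac{\epsilon\eta}2\|f\|^2+\frac{\varepsilon_n^2}{2\epsilon\eta}.$$
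Consequently,
$$D_\eta(\hat P)\ge D_{(1+\epsilon)\eta}(\rho)-o(1),\qquad D_\eta(\hat P)+t\int\chi\hat f\le D_{(1-\epsilon)\eta}(\rho+t\chi)+o(1).$$
In every regime $a_{(1-\epsilon)\eta}-a_{(1+\epsilon)\eta}\le C\epsilon$. Subtracting the two inequalities and letting $\epsilon\to0$ gives (18) for $\hat f$, and hence (4).

Finally, (2) and the second inequality with $t=0$ give
$$\|p_{\hat f}-\hat P\|^2_{\mathcal G^*}\le2\eta D_\eta(\hat P)=O(\eta\log(1/\eta)).$$
So $p_{\hat f}\to\rho$. ∎

### A.6 Proof of Theorem 6

Along a subsequence, $\tilde q\to q$ and $\tilde q\in\mathcal P(T_\gamma(M))$ with $T_\gamma\to T$. Put $M'=T(M)$ and $W_\gamma=T_\gamma\circ T^{-1}$, which tends smoothly to the identity. Then $\tilde q$ is the image under $W_\gamma$ of some $q_\gamma\in\mathcal P(M')$, and $q_\gamma\to q$.

Composition with $W_\gamma^{-1}$ multiplies Lipschitz constants by at most $1+o(1)$. The same holds for $H^s$ norms, by the chain rule and interpolation. It changes $A(\nu)$ by $o(1)$, uniformly in $\nu$. Hence $D_\gamma(\tilde q)\ge D_{\gamma'}(q_\gamma)-o(1)$ for some $\gamma'$ with $\gamma'/\gamma\to1$.

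Let $R'$ be the finite part on $M'$. By (L),
$$\liminf\,(D_\gamma(\tilde q)-a_\gamma)\ge R'(q).\tag{19}$$
Let $\rho^*\propto p_0^{1/\beta}e^h$ on $M'$, with $h$ as in the statement. Put $\mathcal J(q)=R'(q)+\|\hat P-q\|^2_{\mathcal H^*}/2\eta$. Optimality of $\tilde q$, together with (19) and (U), gives $\mathcal J(q)\le\mathcal J(\rho^*)$.

On the other hand, $R'(q)=\beta KL(q\|\rho^*)+\beta\,\mathbb E_qh+\text{const}$. The first-order condition for $h$ is $\beta\eta h=\int k(x,\cdot)\,d(\hat P-\rho^*)$. Expanding the square gives
$$\mathcal J(q)-\mathcal J(\rho^*)=\beta KL(q\|\rho^*)+\frac{\|q-\rho^*\|^2_{\mathcal H^*}}{2\eta}.$$
Hence $q=\rho^*$. By (3), $f=\beta h$, so $p_f\propto p_0e^{\beta h}\propto(\rho^*)^\beta$ on $M'$.

For the last claim, compare $\tilde q$ with $\rho$ instead. This gives $\mathcal J(q)\le R(\rho)+\|\hat P-\rho\|_{\mathcal H^*}^2/2\eta$. The volumes of the manifolds $T(M)$ are bounded, so $R'\ge-C$ uniformly. The triangle inequality completes the proof. ∎

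## References

- M. Arbel, L. Zhou and A. Gretton. Generalized energy based models. *ICLR*, 2021.
- J. Birrell, P. Dupuis, M. Katsoulakis, Y. Pantazis and L. Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. *JMLR*, 2022.
- A. Braides. *Γ-Convergence for Beginners*. Oxford University Press, 2002.
- D. L. Chapman. A contribution to the theory of electrocapillarity. *Philosophical Magazine*, 1913.
- Bin Dai and D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.
- Bo Dai, H. Dai, A. Gretton, L. Song, D. Schuurmans and N. He. Kernel exponential family estimation via doubly dual embedding. *AISTATS*, 2019. arXiv:1811.02228.
- P. Dupuis and R. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.
- P. Dupuis and Y. Mao. Formulation and properties of a divergence used to compare probability measures without absolute continuity. *ESAIM: COCV*, 2022.
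- P. Glaser, M. Arbel and A. Gretton. KALE flow: a relaxed KL gradient flow for probabilities with disjoint support. *NeurIPS*, 2021.
- L. Glaszner, A. Habring and T. Pock. EMMA: energy matching on manifolds through ambient perturbations. arXiv:2612.17680, 2026.
- G. Gouy. Sur la constitution de la charge électrique à la surface d'un électrolyte. *Journal de Physique Théorique et Appliquée*, 1910.
- C. Horvat and J.-P. Pfister. Density estimation on low-dimensional manifolds: an inflation-deflation approach. *JMLR*, 2023.
- C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. *Annals of Probability*, 1980.
- G. Loaiza-Ganem, B. L. Ross, J. C. Cresswell and A. L. Caterini. Diagnosing and fixing manifold overfitting in deep generative models. *TMLR*, 2022.
- X. Nguyen, M. Wainwright and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 2010.
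- V. Stein, S. Neumayer, N. Rux and G. Steidl. Wasserstein gradient flows for Moreau envelopes of $f$-divergences in reproducing kernel Hilbert spaces. arXiv:2402.04613, 2024.
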